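\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{asmp}{Model Assumptions}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uPi}{\overline{\Pi}}

\title{Uniqueness of the fiducial approximation to a possibilistic inferential model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In group invariant models, Fisher's fiducial distribution is known to be a maximal member of the credal set of a possibilistic inferential model. Maximal members are plentiful, however, so this alone does not single it out. The fiducial distribution is also a Bayesian posterior, and I determine when the two properties together characterize it. For regular models on a connected Lie group, a prior yields maximal posteriors if and only if its density has the mean value property over the likelihood regions. The fiducial distribution is the only maximal posterior in every unbiased model exactly when the group has polynomial volume growth. It is the only posterior in the entire credal set, in every such model, exactly when the growth is at most quadratic. Without unbiasedness, both statements hold with the added condition that the group has no non-zero homomorphism to the real line. Finally, it is the only maximal posterior in normal linear regression, whose group grows exponentially.
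\end{abstract}

\section{Introduction}
\label{S:intro}

Fisher wanted a probability distribution for an unknown parameter that is dictated by the model and the data. His fiducial argument comes closest to this in group invariant models. There it returns the posterior under the right Haar prior, and equivariant credible sets are exact confidence sets \citep{stein,hora}.

\citet[Theorem~1]{martin23} explained this success in terms of imprecise probability. The likelihood-based \emph{inferential model} (IM) returns a possibility measure, and the fiducial distribution is a \emph{maximal} member of the corresponding credal set: it gives each of the IM's confidence regions exactly its nominal probability. This is interpreted as saying that the fiducial distribution is the best probabilistic approximation to the IM.

But the theorem delivers \emph{a} maximal member, while the interpretation calls for \emph{the} maximal member. Mass can be moved freely within the level surfaces of the IM's contour without affecting maximality, so some further requirement is needed. A natural one is that the approximations for different data sets be linked by Bayes's rule, with one common prior. Does that force the fiducial solution? Could any other posterior even belong to the credal set?

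Later work has extended the existence side of the theorem. \citet{martin25} constructs maximal members without invariance and notes that they are not unique, and \citet{patel} treat discrete data. \citet{raner} shows that the fiducial distribution is maximal for every IM built from an exact, data-independent contour on a fully identified association. In the literature on matching priors, one-sided intervals for a scalar parameter identify Jeffreys's prior \citep{welch}, whereas asymptotic matching of likelihood regions gives a differential equation with many solutions \citep{datta}. It is also known that one model can carry several right Haar priors \citep{bergersun}. To my knowledge, the two exact, fixed-sample questions above have not been answered.

My goal is to answer them. The competing priors are arbitrary: they need not be proper, invariant, or absolutely continuous. After some background in Section~\ref{S:background}, Section~\ref{SS:mean} characterizes all priors with maximal posteriors in any regular invariant model. Martin's theorem for these models is the case of a constant density. The main result, in Section~\ref{SS:main}, identifies exactly the connected Lie groups on which the fiducial solution is always the only maximal posterior, and those on which it is always the only posterior in the credal set. Its sharpness rests on a model, built in Section~\ref{SS:harmonic}, whose likelihood regions solve an obstacle problem. Section~\ref{S:regression} treats normal linear regression.

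\section{Background}
\label{S:background}

\subsection{Problem setup}

I use the setup of \citet[Sec.~3]{martin23}, taking the parameter space to be a connected Lie group $\G$ of positive dimension, with identity $e$. Let $\rho$ be right Haar measure and define $\Delta$ by $\rho(gA)=\Delta(g)\rho(A)$. Then $\Delta^{-1}\rho$ is left invariant and is the image of $\rho$ under inversion. Fix a left invariant Riemannian distance $d$ and write $\|k\|=d(e,k)$. Homomorphisms are always assumed continuous.

The data are $X=(G,U)$, with observed value $x=(g,u)$. Here $G\in\G$ is the position on an orbit and $U$ is the ancillary orbit label. Under $\prob_\theta$, the pair $(K,U)$ with $K=G^{-1}\theta$ has a distribution free of $\theta$. The relative likelihood, i.e., the likelihood divided by its supremum, has the form
\[ R(x,\theta)=L_u(g^{-1}\theta), \]
with $L_u(k)$ jointly measurable. The conditional distribution of $K$, given $U=u$, is $\mu_u(dk)\propto L_u(k)\,\rho(dk)$, and I write $\mu$ for the unconditional distribution. Conversely, any $\rho$-integrable $L\geq0$ with supremum 1 and positive integral arises in this way, from the model $X=\theta K^{-1}$ with $K\sim\mu\propto L\rho$ and trivial $U$.

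A \emph{prior} is a non-zero $\sigma$-finite Borel measure $\nu$ on $\G$ whose posterior
\[ \Q_x^\nu(d\theta)\propto L_u(g^{-1}\theta)\,\nu(d\theta) \]
is well defined for almost all $x$, relative to the product of $\rho$ and the distribution of $U$. Proportional priors are identified. The fiducial distribution is $\Q_x^\rho$, the distribution of $gK$ when $K\sim\mu_u$.

\subsection{Inferential models}

The IM, constructed conditionally on $U=u$, has contour and possibility measure
\[ \pi_x(\theta)=\mu_u\{k:L_u(k)\leq L_u(g^{-1}\theta)\},\qquad \uPi_x(A)=\sup_{\theta\in A}\pi_x(\theta). \]
Its credal set $\mathscr C(\uPi_x)$ consists of the probabilities $\Q\leq\uPi_x$. Equivalently \citep{couso},
\begin{equation}
\label{eq:credal}
\Q\{\theta:\pi_x(\theta)\leq\alpha\}\leq\alpha,\qquad\alpha\in[0,1].
\end{equation}
A member is \emph{maximal} if equality holds for every $\alpha$.

\subsection{Volume growth}

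Let $V(r)=\rho\{k:\|k\|\leq r\}$. Let $\xi_1,\ldots,\xi_m$ be an orthonormal basis of left invariant vector fields, and put $\Lambda=\sum_i\xi_i^2$. This operator is elliptic and commutes with left translations. It is symmetric with respect to $\rho$, because the flows of the $\xi_i$ are right translations. Its heat semigroup has the form $e^{s\Lambda}f(g)=\int f(gk)p_s(k)\,\rho(dk)$, where $p_s$ is a smooth positive probability density.

Besides standard elliptic theory \citep{gt}, I use four published facts.
\begin{itemize}
\item[F1.] Either $V(r)\asymp r^D$ for $r\geq1$ and an integer $D\geq0$, in which case $\G$ is unimodular, or $\log V(r)\asymp r$ as $r\to\infty$, in which case I set $D=\infty$ \citep{guivarch,jenkins}. Call $D$ the \emph{growth degree}.
\item[F2.] Let $D<\infty$. Let $\sigma$ be a probability with a continuous, compactly supported density that is positive at $e$, and suppose $\int\chi\,d\sigma=0$ for every homomorphism $\chi:\G\to\RR$. Then every positive continuous solution of $w(g)=\int w(gk)\,\sigma(dk)$ is constant \citep{alex}.
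\item[F3.] If $D\leq2$, then the quotient of $\G$ by some compact normal subgroup is trivial, $\RR$, $\RR^2$, or the group $\mathrm{SE}(2)$ of rigid motions of the plane \citep{gkr,baldi}.
\item[F4.] If $D<\infty$, then $\sup_k p_s(k)\leq Cs^{-D/2}$ for $s\geq1$ \citep{vsc}.
\end{itemize}

\section{Posteriors in the IM's credal set}

\subsection{Regular invariant models}

\begin{asmp}
The model is \emph{regular} if the following hold.
\begin{itemize}
\item[A1.] Each $L_u$ is continuous, vanishes at infinity, and equals 1 only at $e$.
\item[A2.] $\rho\{k:L_u(k)=t\}=0$ for every $u$ and every $t>0$.
\item[A3.] $\int\|k\|^2\,\mu(dk)<\infty$.
\end{itemize}
It is \emph{unbiased} if, in addition, $\int\chi\,d\mu=0$ for every homomorphism $\chi:\G\to\RR$.
\end{asmp}

In A1, the maximum likelihood estimator is unique and has been chosen as the coordinate $G$. Condition A2 rules out ties. Without it, even the fiducial distribution is not maximal, as in the uniform location model. Condition A3 says that $G$ has finite mean square error. Unbiasedness says that $\E_\theta\chi(G)=\chi(\theta)$; these means exist because $|\chi(k)|\leq C\|k\|$. It is automatic when $\G$ has no non-zero homomorphism to $\RR$.

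By A1, the sets
\[ C_{u,t}=\{k:L_u(k)>t\},\qquad 0<t<1, \]
are relatively compact neighborhoods of $e$ that shrink to $e$ as $t\uparrow1$. The likelihood regions are their translates $gC_{u,t}$.

\begin{defn}
A prior $\nu$ is \emph{compatible} if $\Q_x^\nu\in\mathscr C(\uPi_x)$ for almost all $x$. It is \emph{maximal} if $\Q_x^\nu$ is a maximal member of $\mathscr C(\uPi_x)$ for almost all $x$.
\end{defn}

\subsection{Priors and mean values}
\label{SS:mean}

The key observation is that small likelihood regions recover the prior itself, so \eqref{eq:credal} compares the prior with its own averages. Write $\Pop w(g)=\int w(gk)\,\mu(dk)$.

\begin{prop}
\label{prop:mean}
The following hold in any regular model.
\begin{itemize}
\item[(i)] Let $\nu$ be compatible, with Lebesgue decomposition $w\rho+\nu_s$. Then $w\geq\Pop w$ almost everywhere. If $w$ is almost everywhere constant, then $\nu_s=0$.
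\item[(ii)] A prior is maximal if and only if it equals $w\rho$, where $w$ is positive and continuous and, for almost all $u$,
\begin{equation}
\label{eq:mv}
\frac1{\rho(C_{u,t})}\int_{C_{u,t}}w(gk)\,\rho(dk)=w(g),\qquad g\in\G,\quad 0<t<1.
\end{equation}
\item[(iii)] If $w$ is positive and continuous, and the left side of \eqref{eq:mv} is non-decreasing in $t$ for all $(g,u)$, then $w\rho$ is compatible.
\end{itemize}
\end{prop}

\begin{proof}
Fix $u$ and suppress it. By A2, $L(K)$ has a continuous distribution function $F$ under $\mu_u$. For any random variable $T$, the variable $F(T)$ is stochastically no smaller than uniform if and only if $\prob(T\leq t)\leq F(t)$ for all $t$, and it is uniform if and only if equality holds. Hence \eqref{eq:credal} is equivalent to $\Q(gC_t)\geq\mu_u(C_t)$ for all $t$. Put $\phi_t=L1_{C_t}$ and
\[ M_\phi\nu(g)=\frac{\int\phi(g^{-1}\theta)\,\nu(d\theta)}{\Delta(g)\int\phi\,d\rho},\quad\text{so that}\quad M_\phi(w\rho)(g)=\frac{\int w(gk)\phi(k)\,\rho(dk)}{\int\phi\,d\rho}. \]
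Then $\Q_x^\nu(gC_t)/\mu_u(C_t)=M_{\phi_t}\nu(g)/M_L\nu(g)$. So $\Q_x^\nu$ is in the credal set if and only if
\begin{equation}
\label{eq:compare}
M_{\phi_t}\nu(g)\geq M_L\nu(g),\qquad 0<t<1,
\end{equation}
and it is maximal if and only if equality holds throughout.

Every prior is locally finite, since $\nu(gC_{1/2})<\infty$ for a dense set of $g$. For continuous, compactly supported $f\geq0$, Fubini's theorem and the substitution $g=\theta k^{-1}$ give
\[ \int f\,M_{\phi_t}\nu\,d\rho=\int\frac{\int f(\theta k^{-1})\phi_t(k)\,\rho(dk)}{\int\phi_t\,d\rho}\,\nu(d\theta)\longrightarrow\int f\,d\nu,\qquad t\uparrow1. \]
Consequently, for almost all $u$, a compatible prior satisfies
\begin{equation}
\label{eq:super}
\nu\geq(M_L\nu)\,\rho,
\end{equation}
with equality if it is maximal.

For (i), \eqref{eq:super} gives $w(g)\geq\int w(gk)\,\mu_u(dk)+M_L\nu_s(g)$ for almost all $(g,u)$. Averaging over $u$ gives $w\geq\Pop w$. If $w$ is constant, then $M_L\nu_s=0$ almost everywhere, so $\nu_s=0$.

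For (ii), let $\nu$ be maximal. It has the locally integrable density $M_L\nu$, which agrees almost everywhere with each $M_{\phi_t}\nu$. The latter functions are continuous, since $\phi_t$ is bounded with compact support and translation is continuous in $L^1$. So $\nu$ has a continuous density $w$, and
\[ \int_{C_t}\{w(gk)-w(g)\}L(k)\,\rho(dk)=0\quad\text{for all $g$ and $t$}. \]
This condition and \eqref{eq:mv} are each equivalent to the statement that, for all $g$,
\begin{equation}
\label{eq:image}
w(g\,\cdot)\rho\ \text{ and }\ w(g)\rho\ \text{ have the same image on $(0,1]$ under $L$.}
\end{equation}
By \eqref{eq:mv}, the zero set of $w$ is open as well as closed, so it is empty. Conversely, \eqref{eq:image} makes both sides of \eqref{eq:compare} equal to $w(g)$.

For (iii), let $a(t)$ be the left side of \eqref{eq:mv}. Use $L=\int_0^11_{C_s}\,ds$ and $\phi_t=t1_{C_t}+\int_t^11_{C_s}\,ds$. Since $a(s)\leq a(1-)=w(g)$, the posterior exists. With $I=\int_t^1\rho(C_s)\{a(s)-a(t)\}\,ds\geq0$,
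\[ M_L(w\rho)(g)-a(t)\leq\frac{I}{\int L\,d\rho}\leq\frac{I}{\int\phi_t\,d\rho}=M_{\phi_t}(w\rho)(g)-a(t), \]
which is \eqref{eq:compare}.
\end{proof}

\subsection{Harmonic likelihood regions}
\label{SS:harmonic}

To produce a second maximal prior, one function must satisfy the whole continuum of equations \eqref{eq:mv}. In Euclidean space, harmonic functions satisfy them when the regions are balls. On a general group, the balls have to be replaced by other sets.

The idea of obtaining mean value sets from an obstacle problem is in \citet{caffarelli}. For manifolds, see \citet{gustafsson}, \citet{benson}, and \citet{armstrong}. I need such sets to be relatively compact for every volume and to be the level sets of a continuous function, so I give the construction in full. Left invariance supplies both properties.

\begin{prop}
\label{prop:model}
Let $\G$ be non-compact, of dimension at least two. There is an unbiased regular model on $\G$ such that, for every smooth $w>0$, the prior $w\rho$ is compatible if $\Lambda w\leq0$ and maximal if $\Lambda w=0$.
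\end{prop}

\begin{proof}
\emph{Step 1: the obstacle problem.} For each $v>0$, I construct an integrable, compactly supported, continuous $h_v:\G\to[0,\infty]$, infinite exactly at $e$, such that
\begin{equation}
\label{eq:obstacle}
\Lambda h_v=1_{\Omega_v}-v\delta_e,\qquad\Omega_v=\{h_v>0\},
\end{equation}
in the sense of distributions relative to $\rho$.

Let $O\ni e$ be a relatively compact smooth domain. Let $\Gamma_O$ be the Dirichlet Green function of $-\Lambda$ with pole $e$, and let $T_O$ be the Green operator. The operator $T_O$ is compact and self-adjoint on $L^2(O,\rho)$, and maps bounded functions into $W^{2,p}(O)$ for all finite $p$. So the functional
\[ b\mapsto\tfrac12\int_O b\,T_Ob\,d\rho-v\int_O b\,\Gamma_O\,d\rho \]
attains its minimum on the weak$^*$ compact set $\{0\leq b\leq1\}$. For a minimizer $b$, put $h=v\Gamma_O-T_Ob$, extended by zero outside $O$.

The first order condition gives $b=1$ almost everywhere on $\{h>0\}$, and $b=0$ almost everywhere on $\{h<0\}$. On the latter open set, $h$ is harmonic with zero boundary values, so that set is empty. Since $h$ is locally $W^{2,p}$ in $O\setminus\{e\}$, we have $b=\Lambda h=0$ almost everywhere on $O\cap\{h=0\}$. Thus \eqref{eq:obstacle} holds in $O$. Because $h\geq0$, its outward flux through $\partial O$ is non-positive, and so $\rho\{h>0\}\leq v$.

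It remains to confine $\{h>0\}$ to a compact set that does not depend on $O$. Fix relatively compact smooth domains $e\in O_1\Subset O_2$ with $\rho(O_1)>v$, and let $O\Supset O_2$. On $O_2$, write $h=v\Gamma_{O_2}-T_{O_2}b+\eta$, with $\eta\geq0$ harmonic. The function $h$ vanishes at some point of $O_1$, and there $\eta\leq\sup T_{O_2}1$. Harnack's inequality now bounds $\eta$ on $\overline{O}_1$. Hence $h\leq M$ on $\partial O_1$, with $M$ independent of $O$. By the maximum principle, $h\leq M$ outside $O_1$.

Next, for each small $r>0$ there is $c_r>0$, depending only on $r$, such that
\begin{equation}
\label{eq:nondeg}
h(y)>0\ \text{ and }\ \|y\|>r\quad\Longrightarrow\quad\max_{d(y,y')=r}h(y')\geq h(y)+c_r.
\end{equation}
To see this, choose $\eps>0$ with $\eps\Lambda\|\cdot\|^2\leq1$ on the ball $B(e,r)$. The function $h-\eps\,d(y,\cdot)^2$ is subharmonic on $\{h>0\}\cap B(y,r)$ and non-positive where $h=0$. The maximum principle gives \eqref{eq:nondeg} with $c_r=\eps r^2$.

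If $h(y)>0$ and $d(y,O_1)>jr$, then $j$ applications of \eqref{eq:nondeg} give $jc_r\leq M$. So $\{h>0\}$ stays within a fixed distance of $O_1$. For $O$ large enough, $h_v=h$ therefore solves \eqref{eq:obstacle} on all of $\G$.

\emph{Step 2: nesting.} Let $v<v'$. The function $h_v/v-h_{v'}/v'$ extends continuously over $e$, because the point masses in \eqref{eq:obstacle} cancel. It has compact support, and where it is positive its image under $\Lambda$ is at least $1/v-1/v'>0$. The maximum principle gives
\begin{equation}
\label{eq:monotone}
h_v/v\leq h_{v'}/v'.
\end{equation}

Take a small closed ball $B\subset\Omega_v$ centered at $e$. By \eqref{eq:monotone}, $h_v<h_{v'}$ on $\partial B$. So $h_v(a^{-1}\cdot)\leq h_{v'}$ on $\partial B$ for all $a$ near $e$. Outside $B$, the difference $h_v(a^{-1}\cdot)-h_{v'}$ is subharmonic where it is positive, so it is non-positive there too. Thus $a\Omega_v\subseteq\Omega_{v'}$ for all $a$ near $e$, which implies
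\begin{equation}
\label{eq:nest}
\overline{\Omega}_v\subset\Omega_{v'}.
\end{equation}
Also, $h_v\leq vh_1$ for $v\leq1$. By \eqref{eq:nondeg}, each $y\neq e$ lies outside $\Omega_v$ when $v$ is small.

\emph{Step 3: the model.} Testing \eqref{eq:obstacle} against a smooth function $w(g\,\cdot)$ gives
\begin{equation}
\label{eq:green}
\frac1v\int_{\Omega_v}w(gk)\,\rho(dk)=w(g)+\int\frac{h_v(k)}{v}\,(\Lambda w)(gk)\,\rho(dk).
\end{equation}
In particular, $\rho(\Omega_v)=v$. Put $\tau(k)=\inf\{v:k\in\Omega_v\}\in[0,\infty]$, which vanishes only at $e$. By \eqref{eq:nest},
\[ \{\tau<v\}=\bigcup_{v'<v}\Omega_{v'}\ \text{ is open},\qquad\{\tau\leq v\}=\bigcap_{v'>v}\overline{\Omega}_{v'}\ \text{ is compact}, \]
and both sets have measure $v$. Hence $\tau$ is continuous and its finite level sets are null.

Take $L=\varphi(\tau)$, where $\varphi:[0,\infty]\to[0,1]$ is a decreasing homeomorphism. Since the sets $\{\tau\leq v\}$ are compact, $\varphi$ can be chosen to decay so fast that $\int(1+\|k\|^2)L(k)\,\rho(dk)<\infty$. This defines a regular model in which $C_t$ agrees with $\Omega_{\varphi^{-1}(t)}$ up to a null set.

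A homomorphism $\chi:\G\to\RR$ is smooth and each $\xi_i\chi$ is constant, so $\Lambda\chi=0$. By \eqref{eq:green}, $\chi$ integrates to zero over every $C_t$, so the model is unbiased. If $\Lambda w=0$, then \eqref{eq:green} is \eqref{eq:mv}. If $\Lambda w\leq0$, then \eqref{eq:green} is non-increasing in $v$ by \eqref{eq:monotone}, and Proposition~\ref{prop:mean}(iii) applies.
\end{proof}

The next proposition supplies the functions $w$. It is known in substance; see \citet{vsc} and \citet{bougerol}. I include a short proof for the operator $\Lambda$. The second half adapts an idea of \citet{amir}.

\begin{prop}
\label{prop:functions}
If $3\leq D<\infty$, there is a non-constant smooth $w>0$ with $\Lambda w\leq0$. If $D=\infty$, there is one with $\Lambda w=0$.
\end{prop}

\begin{proof}
Fix a non-zero, smooth, compactly supported $f\geq0$. If $3\leq D<\infty$, then $w=\int_0^\infty e^{s\Lambda}f\,ds$ is positive, is bounded by F4, and solves $\Lambda w=-f$.

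Now suppose that all positive solutions of $\Lambda w=0$ on $\G$ are constant, and fix $\eps>0$. There are $\lambda>0$ and $r_1>1$ such that every positive solution of $\Lambda h=\lambda h$ on a ball $B(y,r_1)$ satisfies
\begin{equation}
\label{eq:harnack}
h(y')\geq e^{-\eps}h(y)\quad\text{whenever $d(y,y')\leq1$}.
\end{equation}
Otherwise, take counterexamples with $\lambda\to0$ and $r_1\to\infty$, translated and scaled so that $y=e$ and $h(e)=1$. By Harnack's inequality and interior estimates, a subsequence converges locally uniformly to a non-constant positive solution of $\Lambda w=0$.

Apply this to $h=\int_0^\infty e^{-\lambda s}e^{s\Lambda}f\,ds$. This function is smooth and positive, and $\Lambda h=\lambda h$ outside a compact set. Using \eqref{eq:harnack} along a minimizing geodesic from $e$ to $k$ gives $h(k)\geq ce^{-\eps\|k\|}$ for some $c>0$. Right invariance gives $\int h\,d\rho=\lambda^{-1}\int f\,d\rho<\infty$. Hence $V(r)=O(e^{\eps r})$ for every $\eps>0$, and $D<\infty$ by F1.
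\end{proof}

\subsection{Uniqueness}
\label{SS:main}

The main result says precisely on which groups ``a maximal member'' can always be strengthened to ``the only maximal posterior,'' or even to ``the only posterior in the credal set.''

\begin{thm}
\label{thm:main}
Let $\G$ be a connected Lie group of positive dimension, with growth degree $D$.
\begin{itemize}
\item[(a)] The right Haar prior is the only maximal prior in every unbiased regular model on $\G$ if and only if $D<\infty$.
\item[(b)] It is the only compatible prior in every unbiased regular model on $\G$ if and only if $D\leq2$.
\item[(c)] It is the only maximal (respectively, compatible) prior in every regular model on $\G$ if and only if $\G$ has no non-zero homomorphism to $\RR$ and $D<\infty$ (respectively, $D\leq2$).
\end{itemize}
\end{thm}

\begin{proof}
The prior $\rho$ is maximal by Proposition~\ref{prop:mean}(ii). If $D\geq3$, then $\G$ is non-compact and has dimension at least two. So Propositions~\ref{prop:model} and \ref{prop:functions} give the ``only if'' parts of (a) and (b).

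\emph{Sufficiency in} (a). Let $w\rho$ be maximal. The measure $\mu$ is centered but need not have compact support, while the uniform distributions $\sigma_{u,t}$ on $C_{u,t}$ have compact support but need not be centered. To apply F2, I combine finitely many of the latter.

Let $\chi:\G\to\RR^j$ list a basis of the finite-dimensional space of real homomorphisms. Since $L_u=\int_0^11_{C_{u,t}}\,dt$, the measure $\mu$ is a mixture of those $\sigma_{u,t}$ for which \eqref{eq:mv} holds. The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. Since $\int\chi\,d\mu=0$, some finite convex combination $\sigma$ of these $\sigma_{u,t}$ has $\int\chi\,d\sigma=0$. The density of $\sigma$ is bounded, compactly supported, and bounded away from zero near $e$. So $\sigma*\sigma$ meets the conditions of F2. By \eqref{eq:mv}, $w(g)=\int w(gk)\,(\sigma*\sigma)(dk)$, and therefore $w$ is constant.

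\emph{Sufficiency in} (b). By Proposition~\ref{prop:mean}(i), it is enough to show that any $w\geq0$ with $w\geq\Pop w$ almost everywhere is almost everywhere constant. This is a recurrence statement, for which I use the method of \citet{chung}; see \citet{gkr} for the theory on groups.

Suppose $w$ is not constant. For a large $N$ and a suitable continuous, compactly supported probability density $\psi$, the function
\[ w_1(g)=\int\min\{w(ag),N\}\,\psi(a)\,\rho(da) \]
is bounded, continuous and non-constant, and $w_1\geq\Pop w_1$ everywhere. Choose $c$ strictly between its infimum and supremum, put $w_2=\min(w_1,c)$, and let $g$ be a boundary point of $\{w_1<c\}$. By A1, the support of $\mu$ contains a neighborhood of $e$. So the continuous function $f=w_2-\Pop w_2\geq0$ is positive at $g$.

Let $S_n=K_1\cdots K_n$, with the $K_i$ independent draws from $\mu$. Since $\sum_{n\geq0}\E f(gS_n)\leq w_2(g)$, the expected number of visits to some neighborhood $W$ of $e$ is finite. Take an open $W_0\ni e$ with $W_0^{-1}W_0\subseteq W$. The strong Markov property bounds the expected number of visits to $aW_0$ by that to $W$. Hence
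\begin{equation}
\label{eq:transient}
\sup_{a\in\G}\sum_{n\geq0}\prob(S_n\in aC)<\infty\quad\text{for every compact $C$}.
\end{equation}

This is impossible if $\G$ is compact. Otherwise, by F3, $\G$ acts on the complex plane with compact kernel, as $\RR$, $\RR^2$, or $\mathrm{SE}(2)$. Write the action of $K_i$ as $z\mapsto A_iz+B_i$, where $|A_i|=1$. Orbit maps are Lipschitz, so $\E|B_1|^2<\infty$ by A3. Put
\[ Z_n=S_n\cdot0=\sum_{i=1}^nA_1\cdots A_{i-1}B_i. \]
I claim that, for a suitable origin, $Z_n/\sqrt n$ converges in distribution to a centered, possibly degenerate, Gaussian vector $Z$.

In the translation cases, $A_i=1$ and $\E B_1=0$ by unbiasedness, so this is the central limit theorem. For $\mathrm{SE}(2)$, $A_1$ has a density on the circle, so $|\E A_1|<1$ and $|\E A_1^2|<1$. Moving the origin to $\E B_1/(1-\E A_1)$ makes $\E B_1=0$, and then $Z_n$ is a martingale. Its increments have moduli $|B_i|$, so Lindeberg's condition holds. Their conditional covariances are real-linear functions of $\E|B_1|^2$ and $(A_1\cdots A_{i-1})^2\,\E B_1^2$. The Ces\`aro averages of $(A_1\cdots A_{i-1})^2$ tend to zero in mean square, because terms $i$ and $i'$ have inner product of modulus $|\E A_1^2|^{|i-i'|}$. The martingale central limit theorem proves the claim.

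The set $\{k:|k\cdot0|\leq r\}$ is covered by $O(r^2)$ left translates of the compact set $\{k:|k\cdot0|\leq1\}$. So \eqref{eq:transient} gives $\sum_n\prob(|Z_n|\leq r)=O(r^2)$. But by Fatou's lemma,
\begin{align*}
\liminf_{r\to\infty}\frac1{r^2}\sum_{n\geq0}\prob(|Z_n|\leq r)&=\liminf_{r\to\infty}\int_0^\infty\prob(|Z_{\lfloor r^2s\rfloor}|\leq r)\,ds\\
&\geq\int_0^\infty\prob(s|Z|^2<1)\,ds=\E|Z|^{-2}=\infty.
\end{align*}
This contradiction proves (b).

\emph{Part} (c). If there is no non-zero homomorphism, then every regular model is unbiased and (a) and (b) apply. Otherwise, let $\chi\neq0$ be one, with kernel $\mathscr N$, and choose $\xi$ in the Lie algebra with $\chi(\exp s\xi)=s$. In the coordinates $k=n\exp(s\xi)$, $(n,s)\in\mathscr N\times\RR$, the measure $\rho$ is the product of a right Haar measure $\rho_{\mathscr N}$ and Lebesgue measure. Define
\[ L(k)=\exp\{-\|n\|^2-(e^s-1-s)\}. \]
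This satisfies A1 and A2. Integrability and A3 follow from F1, since $\rho_{\mathscr N}\{\|n\|\leq r\}\leq V(r+C)$ and $\|k\|\leq\|n\|+C|s|$.

For fixed $n$, the section of $C_t$ is empty or is an interval at whose endpoints $e^s-s$ takes equal values. The integral of $e^s-1$ over that section is zero. Hence $\int_{C_t}e^\chi\,d\rho=\rho(C_t)$, so $w=e^\chi$ satisfies \eqref{eq:mv} and gives a second maximal prior.
\end{proof}

Part (b) has a direct statistical meaning. In an unbiased regular model with $D\leq2$, every prior other than $\rho$ gives some IM confidence region less than its nominal probability, for a non-null set of data. When $3\leq D<\infty$, another prior may avoid this, but only by giving some region more than its nominal probability. The role of recurrence in (b) parallels its role in the admissibility theory of \citet{brown} and \citet{eaton}. Maximality is governed by the Liouville property F2, which holds on many more groups.

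\subsection{Examples}

\emph{Directions and rigid motions.} A compact group has $D=0$ and no non-zero real homomorphism. So in the von Mises example of \citet{martin23}, the uniform prior is the only compatible one. Likewise, $\rho$ is the only compatible prior in every regular model on $\mathrm{SO}(3)$ or $\mathrm{SE}(2)$, and the only maximal prior in every regular model on $\mathrm{SE}(3)$.

\emph{Location models.} A regular location model on $\RR^m$ with centrally symmetric errors is unbiased, and $D=m$. The flat prior is therefore the only maximal prior in every dimension, and the only compatible prior when $m\leq2$. For a normal mean with identity covariance and $m\geq3$, the likelihood regions are balls. The superharmonic density $(1+|\theta|^2)^{1-m/2}$ is then compatible by Proposition~\ref{prop:mean}(iii), but it is not maximal.

\emph{The gamma exception.} On $\G=\RR$, the biased models can be described too. If $\sigma$ is uniform on an interval, then the positive continuous solutions of $w(g)=\int w(g+k)\,\sigma(dk)$ are the mixtures of those exponentials $e^{bg}$ with $\int e^{bk}\,\sigma(dk)=1$ \citep{deny}. By strict convexity, at most one $b\neq0$ qualifies. So a maximal prior has density $c_0+c_1e^{b\theta}$. If the likelihood regions are intervals, then \eqref{eq:mv} permits $c_1>0$ exactly when $e^{bk}-bk$ takes equal values at their two endpoints, i.e., when almost every $L_u$ is a function of $e^{bk}-bk$. This is the shape of the gamma likelihood for a log-rate. For a gamma model with known shape and rate $\lambda$, the maximal priors are precisely $(c_0+c_1\lambda)\,d\lambda/\lambda$, with $c_0,c_1\geq0$ not both zero.

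\section{What about regression?}
\label{S:regression}

The location--scale group grows exponentially and has a non-zero real homomorphism. By Theorem~\ref{thm:main}, some models on it have several maximal priors. The gamma exception suggests that the normal model might be one of them, but it is not.

\begin{thm}
\label{thm:reg}
Let $Y\sim\mathsf N_n(Z\beta,vI)$, where $Z$ is a known $n\times p$ matrix of rank $p$, with $1\leq p<n$, and $(\beta,v)$ is unknown. Then $d\beta\,dv/v$ is the only maximal prior.
\end{thm}

\begin{proof}
After a linear reparametrization, $Z^\top Z=nI$. The group law is $(\beta,v)(\gamma,s)=(\beta+\sqrt v\,\gamma,vs)$, right Haar measure is $d\gamma\,ds/s$, and the model is regular with
\[ L=\ell^{n/2},\qquad\ell(\gamma,s)=s^{-1}\exp\{1-(1+|\gamma|^2)/s\}. \]
Let $w\rho$ be maximal. By \eqref{eq:image}, $w(g)$ is the average of $w(gk)$ under any probability proportional to $\varphi(\ell(k))\,\rho(dk)$. Taking $\varphi$ smooth and zero near the origin shows that $w$ is smooth. Taking $\varphi(\ell)=\ell^t$, with $t\geq n/2$, gives
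\begin{equation}
\label{eq:regmean}
w(\beta,v)=\E\,w\bigl(\beta+\sqrt{vS/(2t)}\,N,\;vS\bigr).
\end{equation}
Here $N\sim\mathsf N_p(0,I)$ and, independently, $1/S$ is gamma with shape $t-q$ and rate $t$, where $q=p/2$. Stirling's series gives, locally uniformly in complex $z$,
\[ \log\E S^z=\log\frac{t^z\,\Gamma(t-q-z)}{\Gamma(t-q)}=\frac{a(z)}t+\frac{b(z)}{t^2}+O(t^{-3}), \]
where
\[ a(z)=\tfrac12z(z+2q+1),\qquad b(z)=\tfrac16z\bigl\{z^2+(3q+\tfrac32)z+3q^2+3q+\tfrac12\bigr\}. \]

Let $t\to\infty$ in \eqref{eq:regmean}. The contribution from $k$ outside a neighborhood of $e$ is exponentially small, because $\ell$ is bounded away from 1 there and $w(g\,\cdot)\ell^{n/2}$ is integrable. So $w$ may be replaced by its fourth order Taylor polynomial in $(\beta,\log v)$, with error $O(t^{-5/2})$. Put $\mathcal E=v\,\partial_v$ and $\mathcal A=\frac14v\nabla_\beta^2$. Averaging first over $N$ and then over $S$ gives
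\[ w=\Bigl\{1+\frac{a(\mathcal E)}t+\frac{\frac12a(\mathcal E)^2+b(\mathcal E)}{t^2}\Bigr\}\Bigl\{1+\frac{\mathcal A}t+\frac{\mathcal A^2}{2t^2}\Bigr\}w+o(t^{-2}). \]
Equating coefficients,
\begin{equation}
\label{eq:two}
\mathcal Aw=-a(\mathcal E)w,\qquad\mathcal A^2w=\{a(\mathcal E)^2-2b(\mathcal E)\}w.
\end{equation}

Since $\mathcal A\mathcal E=(\mathcal E-1)\mathcal A$, the first equation also gives $\mathcal A^2w=a(\mathcal E-1)a(\mathcal E)w$. A direct calculation shows that
\[ a(z)^2-2b(z)-a(z-1)a(z)=\tfrac16\,z(z-1)(z+3q+1). \]
So $\mathcal E(\mathcal E-1)(\mathcal E+3q+1)w=0$, that is,
\[ w(\beta,v)=f_0(\beta)+vf_1(\beta)+v^{-3q-1}f_2(\beta). \]
Substitute this into the first equation of \eqref{eq:two} and compare powers of $v$. Since $a(-3q-1)=q(3q+1)/2\neq0$,
\[ f_2=0,\qquad\nabla^2f_1=0,\qquad\nabla^2f_0=-4(q+1)f_1. \]
Positivity of $w$ gives $f_0,f_1\geq0$. By Liouville's theorem, $f_1$ is a constant $c\geq0$. The function $f_0+2(q+1)c|\beta|^2/p$ is then non-negative and harmonic, hence constant. As $f_0\geq0$, this forces $c=0$, and so $w$ is constant.
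\end{proof}

\section{Conclusion}

The fiducial distribution was known to be one of many maximal approximations to the IM. In unbiased regular models on groups of polynomial growth, it is the only one that comes from a prior. When the growth is at most quadratic, no other prior keeps its posteriors inside the credal set. Both growth conditions are necessary, and unbiasedness can be dropped exactly when it is automatic.

The negative parts of Theorem~\ref{thm:main} assert that uniqueness fails in some model on the given group. For a particular model, Proposition~\ref{prop:mean}(ii) is the exact criterion, and Theorem~\ref{thm:reg} shows that it can still force uniqueness. An explicit list of the exceptional models on groups of exponential growth remains open, as does the extension to disconnected groups.

\end{document}
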